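# Coordinated Beamforming Under Rayleigh Fading with Bounded Gains: Tight Complexity Analysis and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing the sum-rate, proportional fairness or harmonic mean utility by coordinated beamforming is NP-hard when the channel vectors are chosen adversarially. We determine the complexity of these problems when only the channel statistics are adversarial and the channels undergo independent Rayleigh fading. The network has $K$ users, any number of cells, and $L\ge2$ antennas per base station. We assume that the normalized gains and the total mean interference are bounded, and that the direct links are nondegenerate. For every fixed $\epsilon>0$, we compute beamformers that attain $1-\epsilon$ times the global optimum, with probability at least $1-\epsilon$, in time $2^{O(K/L)}\mathrm{poly}(K,L)$. This time is polynomial when $L=\Omega(K/\log K)$. For large $L$, the base stations exchange no instantaneous channel information. Conversely, for a suitable gain bound and accuracy, the problems remain NP-hard on typical fading realizations of the MISO interference channel, both for fixed $L\ge2$ and for $L=\Theta(K^a)$ with $a<1$. Under the randomized Gap Exponential Time Hypothesis, the order $K/L$ of the exponent is optimal.

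**Index Terms**

MISO interference channel, coordinated beamforming, Rayleigh fading, average-case complexity, approximation scheme, massive MIMO.

## I. INTRODUCTION

Base stations that share a frequency band can protect each other's users by choosing their beamformers jointly. Liu, Dai and Luo [1] classified the complexity of this task for the multiple-input single-output (MISO) interference channel. With two or more antennas, the min-rate utility can be maximized in polynomial time, whereas the sum-rate, proportional fairness and harmonic mean utilities are NP-hard. This classification is the usual reason for designing algorithms that seek only a stationary point.

The hard instances of [1] use carefully aligned channel vectors, but wireless channels are random. It is observed in [1] that small perturbations of these instances stay hard, so that hard instances have positive probability. That probability may be extremely small, and in the two-user experiments of [1] a local method comes close to the global optimum. This leaves open whether near-optimal beamformers are hard to find for a typical channel.

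We answer this question for Rayleigh fading with arbitrary path losses and antenna correlations, subject to the bounds in Definition 2.1. The complexity is governed by the ratio of the number of users $K$ to the number of antennas $L$ per base station. For any fixed accuracy, all three utilities can be approximated in time $2^{O(K/L)}\mathrm{poly}(K,L)$ (Theorem 4.1). The comparison is with the best linear beamformers for the realized channel. For a suitable gain bound and accuracy, time $2^{\Omega(K/L)}$ is necessary under the randomized Gap Exponential Time Hypothesis (Theorem 3.1).

Fading thus removes the obstacle to near-global optimization when the arrays are comparable in size to the user population. With a fixed number of antennas, the obstacle persists for typical realizations.

### A. Related Work

The worst-case theory starts with Luo and Zhang [2] for a single antenna and with [1] for several. Li, Chang and Chi [3] prove NP-hardness for outage-constrained beamforming. Their transmitters know only the channel distribution, whereas our lower bound concerns algorithms that see the realization. Coordinate descent [1], WMMSE [4] and fractional programming [5] guarantee stationarity. Global methods such as [6] come with no polynomial bound on their running time.

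Large-system analysis describes the beamformers that minimize power for prescribed rates [7]–[9]. It also evaluates and tunes particular precoders, such as zero-forcing and its regularized version [10], [11]. In utility maximization the rates are themselves variables and may be adapted to the fading. We know of no earlier approximation scheme for this problem with an unbounded number of mutually interfering cells, and of no earlier hardness result that holds for typical Rayleigh realizations.

Several of our tools are known. The form of the beamformers comes from Lagrangian duality [12]. The fixed-point equation in Section IV-C is that of Wagner, Couillet, Debbah and Slock [10]. We prove the quantitative version that we need, using a monotonicity and scaling argument in the manner of Yates [13]. Guessing aggregate quantities and then rounding a convex program is the method of Arora, Karger and Karpinski for dense problems [14], extended to sparser ones in [15]. Our guesses are generated by subspace enumeration, as in [16].

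*Notation:* Logarithms are natural, $x_+=\max\{x,0\}$, and $\dagger$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$ for a random variable $Z$. For an $L\times L$ matrix, $\tau(A)=\operatorname{tr}(A)/L$ and $\|A\|_\tau^2=\tau(A^\dagger A)$. A sum of $i$ independent standard exponential variables is denoted by $\chi_i$.

## II. PROBLEM FORMULATION

There are $K$ single-antenna users. User $k$ is served by base station $b(k)$, which has $L\ge2$ antennas. Base station $b$ serves a set $\mathcal K_b$ of $K_b\ge1$ users. The MISO interference channel of [1] is the case where every $K_b=1$.

By rescaling the channels, we make each noise power equal to one and the power budget of station $b$ equal to $K_b$. The channels from stations to users are independent, with
$$h_{bk}\sim\mathcal{CN}(0,R_{bk}/L),\qquad g_{bk}=\|R_{bk}\|.$$
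A user index in the first position stands for that user's station, so that $h_{jk}=h_{b(j)k}$, and likewise for $R_{jk}$ and $g_{jk}$.

For beamformers $V=(v_1,\dots,v_K)$, define
$$S_k=|h_{kk}^\dagger v_k|^2,\qquad I_k=\sum_{j\ne k}|h_{jk}^\dagger v_j|^2,\qquad p_k=\|v_k\|^2,\qquad P_b=\sum_{k\in\mathcal K_b}p_k,$$
and $\mathrm{SINR}_k=S_k/(1+I_k)$. The problem is
$$\max\ H(r_1,\dots,r_K)\quad\text{s.t.}\quad r_k=\log(1+\mathrm{SINR}_k),\quad P_b\le K_b\ \text{ for all }b,\tag{1}$$
where $H$ is one of the following utilities.

- Weighted sum-rate: $H_1=\frac1K\sum_k\alpha_kr_k$.
- Proportional fairness: $H_2=(\prod_kr_k)^{1/K}$.
- Harmonic mean: $H_3=K/\sum_kr_k^{-1}$.

The optimal value $H^*$ is a random variable.

**Definition 2.1:** Let $\Gamma\ge1$. The network is *$\Gamma$-regular* if

1. $g_{jk}\le\Gamma$ for all $j,k$, and every row and column of the $K\times K$ matrix $(g_{jk})$ has sum at most $\Gamma L$;
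2. every $R_{kk}$ has at least $\max\{2,L/\Gamma\}$ eigenvalues that are at least $1/\Gamma$;
3. the weights satisfy $1/\Gamma\le\alpha_k\le1$.

Under these conditions, the matched beamformers $\bar v_k=h_{kk}/\|h_{kk}\|$ give each user a mean signal power in $[\Gamma^{-2},\Gamma]$ and a mean interference power of at most $\Gamma$. When $K=O(L)$, the first condition amounts to the bounded spectral norm assumption customary in large-system analysis [10]. No geometry or symmetry is assumed.

An algorithm receives the covariances and the realized channels. Probabilities refer to the fading and to the algorithm's random choices. Numbers are processed to polynomially many digits, and convex programs are solved to the corresponding accuracy. Our estimates have constant slack, so we suppress these rounding errors.

We use three standard facts about Gaussian vectors [17], [18]. The constants $c$ in them are absolute, and $c_p$ depends only on $p$.

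**(G1)** If $h\sim\mathcal{CN}(0,R/L)$ and $A\succeq0$, then $h^\dagger Ah$ has mean $\tau(AR)$ and variance at most $\|A\|^2\|R\|^2/L$. Moreover, $\|h^\dagger Ah\|_{(p)}\le c_p\tau(AR)$.

**(G2)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $c\ell^2$. The expected maximum of $n$ such functions exceeds their largest mean by at most $c\ell\sqrt{\log n}$.

**(G3)** If $Z$ is a standard Gaussian matrix with $L$ rows and $D$ is fixed, then $\mathbb E\|ZD\|^2\le c(L\|D\|^2+\|D\|_F^2)$.

Let $\mathbf H_b=[h_{b1},\dots,h_{bK}]$. Add independent Gaussian vectors to its columns to raise their covariances to $g_{bk}I/L$. Jensen's inequality and (G3) then give $\mathbb E\|\mathbf H_b\|^2\le c\Gamma$. Thus, in a $\Gamma$-regular network, every feasible $V$ satisfies
$$\sum_k(S_k+I_k)\le\Lambda:=\sum_bK_b\|\mathbf H_b\|^2,\qquad \mathbb E\Lambda\le c\Gamma K.\tag{2}$$

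## III. COMPLEXITY ANALYSIS

### A. Complexity Assumptions

The randomized Gap Exponential Time Hypothesis (Gap-ETH) [19], [20] states the following for some $\delta>0$. No randomized algorithm running in time $O(2^{\delta n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $\delta n$ clauses.

Let $\mathrm{vc}$ denote the minimum size of a vertex cover. There are constants $\Delta$ and $\xi>0$ such that estimating $\mathrm{vc}$ within $\xi n$ is NP-hard on graphs with $n$ vertices and degrees at most $\Delta$ [21], [22]. The reductions of [21] have linear size. Under Gap-ETH, this estimation therefore requires time $2^{\Omega(n)}$.

### B. Hardness for Typical Fading Realizations

**Theorem 3.1 (Lower Bound):** There are constants $\Gamma,\epsilon,c>0$ with the following property. Let $H$ be $H_1$ with unit weights, $H_2$ or $H_3$. Consider $\Gamma$-regular MISO interference channels with $R_{jk}=g_{jk}I$, where either $L\ge2$ is any fixed integer, or $L=\Theta(K^a)$ for any fixed $a\in(0,1)$. Suppose that an algorithm attains utility at least $(1-\epsilon)H^*$ with probability at least $2/3$ on every such network. Then

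1. it does not run in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;
2. it does not run in time $2^{cK/L}\mathrm{poly}(K,L)$, unless randomized Gap-ETH fails.

For $H_2$, the factor $1-\epsilon$ can be replaced by any positive constant, with $\Gamma$ and $c$ depending on that constant.

The reduction cannot choose channel directions. It relies instead on the fact that a transmitter can null
$$m=\lfloor 2L/3\rfloor$$
receivers cheaply, but typically cannot come close to nulling
$$q=\lfloor 7L/6\rfloor$$
receivers. For every $L\ge2$,
$$q-L+1>L/6,\qquad 2m-q+1\ge\max\{1,(L-2)/6\}\ge m/6.\tag{3}$$

Take a graph with $n$ vertices, edge set $E$ and degrees at most $\Delta$. Let $\kappa=1/(6\Delta)$, and let $d$ be a multiple of $6\Delta$. We create users of two kinds, called *victims* and *aggressors*. Each aggressor $j$ has a set $N(j)$ of victims.

- Each vertex $u$ has a set $W_u$ of $dm$ victims, divided into groups $W_{u,1},\dots,W_{u,d}$ of size $m$.
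- Each vertex $u$ has $(1-\kappa)dm$ aggressors with $N(j)=W_u$.
- For each edge $uv$ and each $i\le d$, there are $m$ aggressors with $N(j)=W_{u,i}\cup W_{v,i}$.

Set $g_{kk}=A\ge1$ for every user, set $g_{jk}=G$ for $k\in N(j)$, and set all other gains to zero. The network is $\Gamma$-regular with $\Gamma=A+(d+\Delta)G$. Its number of users is $K=dm((2-\kappa)n+|E|)$, so
$$dmn\le K\le(2+\Delta)dmn.$$
Define
$$\varphi=\frac{dm}{K}\big((1-\kappa)n+\kappa\,\mathrm{vc}\big).$$

Given a set $\mathcal A$ of victims, call aggressor $j$ *blocked* if $|N(j)\setminus\mathcal A|\ge q$. Informally, $\mathcal A$ contains the victims that accept strong interference, and a blocked aggressor must lower its power.

**Lemma 3.1:** For every $\mathcal A$, the sum of $|\mathcal A|$ and the number of blocked aggressors is at least $(\varphi-2/d)K$.

*Proof:* Let $\mathcal C=\{u:|W_u\setminus\mathcal A|<q\}$. Since $q\le2m$, each $u\in\mathcal C$ contributes at least $dm-2m$ victims to $\mathcal A$. Each $u\notin\mathcal C$ has $(1-\kappa)dm$ blocked vertex aggressors.

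Suppose that $e$ edges have both ends outside $\mathcal C$. For each such edge $uv$ and each $i$, either its $m$ aggressors are blocked or, by (3), $\mathcal A$ contains at least $m/6$ victims of $W_{u,i}\cup W_{v,i}$. A victim belongs to at most $\Delta$ of these sets. These edges therefore contribute at least $\kappa dme$ further users.

The total is at least $dm((1-\kappa)n+\kappa(|\mathcal C|+e))-2mn$. Finally, $|\mathcal C|+e\ge\mathrm{vc}$ and $2mn\le2K/d$. ■

The next lemma, proved in Appendix A, shows that the optimal utility reveals $\varphi$.

**Lemma 3.2:** Fix $\Delta$, $\zeta\in(0,1/4]$ and $d\ge2/\zeta$. There is a constant $c_1$ such that, for all sufficiently large $G$ and all $A\ge G$ sufficiently large in terms of $G$, with probability at least $0.9$,
$$\log A-\varphi\log G-c_1\le H_3^*\le H_2^*\le H_1^*\le\log A-(\varphi-4\zeta)\log G+c_1.\tag{4}$$
If instead $A=1$, then with probability at least $0.9$,
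$$-\varphi\log G-c_1\le\log H_2^*\le-(\varphi-4\zeta)\log G+c_1.\tag{5}$$
Neither $c_1$ nor the required sizes of $G$ and $A$ depend on $L$ or on the graph.

*Proof of Theorem 3.1:* Choose $\zeta$ with $5\zeta(2+\Delta)/\kappa<\xi$, and then choose $d$. Take $G$ and $A$ large, and set $\epsilon=1/\log A$. Given a graph, build the network, sample its fading, run the algorithm, and evaluate the utility of the output.

With probability at least $2/3-0.1>1/2$, the algorithm succeeds and (4) holds. The computed utility is then within $2+c_1$ of $H^*$. For large $G$, it determines $\varphi$ within $5\zeta$, and hence determines $\mathrm{vc}$ within $\xi n$. Taking the median of repeated runs amplifies the success probability.

The network has $K=\Theta(nL)$ users. We may keep $L$ fixed, or take $L=1+\lceil n^{a/(1-a)}\rceil$. In both cases its size is polynomial in $n$ and $K/L=\Theta(n)$. Both assertions follow.

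For the last statement, take $A=1$ and use (5). A constant approximation factor changes $\log H_2$ by a constant, which is absorbed by increasing $G$. ■

Appending zero coordinates to the sampled channels for $L=2$ shows that, for arbitrary channel vectors, Gap-ETH requires time $2^{\Omega(K)}$ even when $L=K$. The improvement to $2^{O(K/L)}$ in the next section is therefore due to the fading. Table I collects the results.

**TABLE I. Complexity of approximating $H_1$, $H_2$ and $H_3$ to a small fixed accuracy**

| Channels | Antennas | Status | Time (lower bounds assume Gap-ETH) |
|---|---|---|---|
| Arbitrary | $2\le L\le K$ | NP-hard | $2^{\Omega(K)}$ |
| $\Gamma$-regular Rayleigh | fixed $L\ge2$ | NP-hard | $2^{\Theta(K)}$ |
| $\Gamma$-regular Rayleigh | $L=\Theta(K^a)$, $0<a<1$ | NP-hard | $2^{\Theta(K^{1-a})}$ |
| $\Gamma$-regular Rayleigh | $L=\Omega(K/\log K)$ | Approximation scheme | Polynomial |

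In the table, hardness is under randomized reductions, and $\Gamma$ is a sufficiently large constant.

## IV. AN APPROXIMATION SCHEME

**Theorem 4.1 (Upper Bound):** For every $\Gamma\ge1$ and $\epsilon\in(0,1)$, there are constants $c$ and $L_0$ with the following property. For each $H\in\{H_1,H_2,H_3\}$, a randomized algorithm computes, on every $\Gamma$-regular network, feasible beamformers with
$$\Pr\{H\ge(1-\epsilon)H^*\}\ge1-\epsilon$$
in time $2^{c(1+K/L)}\mathrm{poly}(K,L)$.

If $L\ge L_0$, the algorithm first computes three scalars per user from the covariances and weights alone. Each base station then obtains its beamformers in closed form from these scalars and its own channel matrix $\mathbf H_b$.

The proof first replaces the utility by a Lipschitz one. It then shows that a finite family of beamformers nearly contains the optimum, and that a good member can be selected without seeing the fading. Finally, it reduces this selection to $2^{O(1+K/L)}$ convex programs.

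### A. Reduction to Lipschitz Utilities

Let $F(V)=\sum_kf_k(r_k)$, where each $f_k$ is nondecreasing and 1-Lipschitz. Let $F^*$ be its maximum over feasible $V$. Given a feasible $V$, rotate each $v_k$ so that $h_{kk}^\dagger v_k\ge0$, and put
$$v_k'=(1-\lambda)v_k+\lambda\bar v_k.\tag{6}$$
The result is feasible by convexity. This step prevents very small rates, to which $H_2$ and $H_3$ are sensitive. The following lemma is proved in Appendix B.

**Lemma 4.1:** Fix $\Gamma,\epsilon$, a number $\Omega$, and one of the three utilities. There are explicit functions $f_k$ as above, and constants $\delta>0$ and $\lambda\in[0,1)$, with the following property. If a random feasible $V$ satisfies
$$\mathbb E[F^*-F(V)]\le\delta K,\qquad\max_k\|I_k\|_{(6)}\le\Omega,\tag{7}$$
then (6) attains $(1-\epsilon)H^*$ with probability at least $1-\epsilon$.

### B. Reduction to the Channel Statistics

For parameters $\theta_j=(\mu_j,w_j,\nu_j)\in[\eta,1]^2\times[0,1]$, define
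$$v_j(\theta)=\nu_j\Big(\mu_jI+\sum_{l=1}^Kw_lh_{jl}h_{jl}^\dagger\Big)^{-1}h_{jj}.\tag{8}$$
Let $X(\theta)=(S_k,I_k,p_k)_k\in\mathbb R_+^{3K}$ be the resulting powers, and let $\bar X(\theta)=\mathbb EX(\theta)$. We score them by
$$\Phi(X)=\sum_kf_k\Big(\log\Big(1+\frac{S_k}{1+I_k}\Big)\Big)-\sum_b(P_b-K_b)_+.$$
This function is 1-Lipschitz in the $\ell_1$ norm.

Let $V^{\rm sc}(\theta)$ result from scaling down the beamformers of each overloaded station until $P_b=K_b$. Scaling increases no interference. Each of the station's $K_b$ users loses at most $\log(P_b/K_b)\le(P_b-K_b)/K_b$ in rate. Hence
$$F(V^{\rm sc}(\theta))\ge\Phi(X(\theta)).\tag{9}$$

We restrict each $\theta_j$ to a finite product grid $\Theta$, in which $\mu_j$ and $w_j$ range over a set $\mathcal W\subset[\eta,1]$. In the rest of this section and in Appendices C and D, $C$ denotes constants that depend only on $\Gamma$, $\eta$ and $\Theta$.

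**Lemma 4.2:** Given $\Gamma$ and $\delta>0$, one can choose $\eta$ and $\Theta$ so that

1. $\mathbb EF^*\le\mathbb E\max_{\theta\in\Theta^K}\Phi(X(\theta))+\delta K/2$;
2. $\mathbb E\max_{\theta\in\Theta^K}\|X(\theta)-\bar X(\theta)\|_1\le CK/\sqrt L$;
3. if $L\ge C$, then for every fixed $\theta$ the interference under $V^{\rm sc}(\theta)$ satisfies $\|I_k\|_{(6)}\le c_0\Gamma$, where $c_0$ is an absolute constant.

The proof is in Appendix C. Part 2 has the maximum inside the expectation, so it covers every way of adapting $\theta$ to the fading. It remains to maximize the deterministic, nonconvex function $\Phi(\bar X(\theta))$.

### C. Interference Profiles

Fix $s\in(0,1]$. A *profile* $y=(\mathbf M,J)$ consists of

- a matrix $M_{j,N}\succeq0$ for each user $j$ and each $N\in\{\mu I,\ \mu I+sR_{jj}:\mu\in\mathcal W\}$;
- a number $J_{k,a}\ge0$ for each user $k$ and each $a\in\mathcal W$.

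Its Euclidean norm is given by $\|y\|^2=\sum\|M_{j,N}\|_\tau^2+\sum J_{k,a}^2$. The matrices are guesses for the effect of the random sum in (8). The number $J_{k,a}$ is a guess for the interference at user $k$ when $w_k=a$.

Put $T_{j,N}=(N+M_{j,N})^{-1}$ and
$$\Psi_{j,N}(\mathbf M,w)=\frac1L\sum_l\frac{w_lR_{jl}}{1+w_l\tau(R_{jl}T_{j,N})}.\tag{10}$$
Given $\mathbf M$, the following quantities depend on $\theta$ only through $\theta_j$:
$$e_{jk}=\tau(R_{jk}T_{j,\mu_jI}),\qquad D_j=\frac{T_{j,\mu_jI}-T_{j,\mu_jI+sR_{jj}}}{s},\qquad\gamma_j=\frac{\nu_j^2}{(1+w_je_{jj})^2}.$$
Define
$$\hat S_j=\gamma_je_{jj}^2,\qquad\hat p_j=\gamma_j\tau(D_j)_+,\qquad\hat J_{k,a}=\frac1L\sum_{j\ne k}\frac{\gamma_j\,\tau(R_{jk}D_j)_+}{(1+ae_{jk})^2}.\tag{11}$$
The *prediction* and the *response* of the profile are
$$\hat X(y,\theta)=(\hat S_k,J_{k,w_k},\hat p_k)_k,\qquad U(y,\theta)=(\Psi,\hat J).$$

For fixed $y$, the $k$th triple of the prediction depends only on $\theta_k$. The response is a sum of small contributions, one from each user:
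$$U(y,\theta)=\sum_lu_l(\theta_l),\qquad\|u_l(\theta_l)\|^2\le\frac{C}{L^2}\sum_jg_{jl}^2+\frac{C}{s^2L^2}\sum_kg_{lk}^2\le\frac{C}{s^2L}.\tag{12}$$

A profile that is close to its own response gives an accurate prediction. This is proved in Appendix D.

**Lemma 4.3:** For every profile $y$ and every $\theta\in\Theta^K$,
$$\|\bar X(\theta)-\hat X(y,\theta)\|_1\le CsK+\frac Cs\Big(\frac K{\sqrt L}+\sqrt K\,\|y-U(y,\theta)\|\Big).$$

The exponent $K/L$ comes from the next lemma.

**Lemma 4.4:** For fixed $s,\rho>0$, one can compute in time $2^{O(1+K/L)}\mathrm{poly}(K,L)$ a list $\mathcal Y$ of $2^{O(1+K/L)}$ profiles such that every $\theta\in\Theta^K$ satisfies $\|y-U(y,\theta)\|\le\rho\sqrt K$ for some $y\in\mathcal Y$.

*Proof:* We first cover all sums of the form (12), for fixed $y$, to any fixed accuracy $\rho'\sqrt K$. Let $\mathbf U$ be the real matrix with columns $u_l(a)$, for $l\le K$ and $a\in\Theta$. Each sum equals $\mathbf Ux$ for a zero-one vector $x$ with $\|x\|=\sqrt K$. Put
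$$n_0=1+\lfloor4\|\mathbf U\|_F^2/\rho'^2\rfloor=O(1+K/L).$$

All singular values after the first $n_0$ are at most $\rho'/2$. Discarding them changes $\mathbf Ux$ by at most $\rho'\sqrt K/2$. By Cauchy–Schwarz, the remaining coordinates in the left singular basis have $\ell_1$ norm at most $\|\mathbf U\|_F\sqrt K$.

Round these coordinates toward zero to multiples of $\rho'\sqrt K/(2\sqrt{n_0})$. This costs at most another $\rho'\sqrt K/2$. The multiples form a vector in $\mathbb Z^{n_0}$ of $\ell_1$ norm at most $n_0$. There are at most $2^{n_0}\binom{2n_0}{n_0}\le8^{n_0}$ such vectors, and we list them all. The same construction applies to $\Psi$ or $\hat J$ separately.

Now fix $\theta$, and consider the iteration $\mathbf M^0=0$, $\mathbf M^{t+1}=\Psi(\mathbf M^t,w)$. The map (10) is monotone in the semidefinite order and bounded by $\Gamma I$. Each increment $B$ is therefore positive semidefinite and satisfies $\|B\|_\tau^2\le\Gamma\tau(B)$. Summing gives
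$$\sum_{t\ge0}\|\mathbf M^{t+1}-\mathbf M^t\|^2\le2|\mathcal W|\Gamma^2K.$$
So for a constant $t_0$, some $t<t_0$ has $\|\mathbf M^{t+1}-\mathbf M^t\|\le\rho\sqrt K/4$.

Build a tree of depth $t_0$ with root $0$. The children of a node $\mathbf M$ are the points that cover $\{\Psi(\mathbf M,w)\}_w$, projected onto the positive semidefinite cone. Projection does not increase the covering error. The tree does not depend on $\theta$, and it has $2^{O(1+K/L)}$ nodes.

The resolvent identity shows that $\Psi(\cdot,w)$ is $C$-Lipschitz on the cone. Some branch therefore stays within $(C+1)^{t_0}\rho'\sqrt K$ of the sequence $\mathbf M^t$. For small $\rho'$, one of its nodes satisfies $\|\mathbf M-\Psi(\mathbf M,w)\|\le\rho\sqrt K/2$.

Finally, pair each node with each point that covers its values of $\hat J$ within $\rho\sqrt K/2$, replacing negative coordinates by zero. These pairs form $\mathcal Y$. ■

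### D. The Algorithm and Its Analysis

Fix an integer $K_0$ and divide the users into *blocks*. A cell with $K_b\le K_0$ is a single block. In a larger cell, each user is a block.

Assign to each block a probability distribution on the grid parameters of its users, and let $\pi$ be the product of these distributions. With $\hat P_b=\sum_{k\in\mathcal K_b}\hat p_k$, consider
$$\begin{aligned}\max_\pi\quad&\sum_k\mathbb E_\pi f_k\Big(\log\Big(1+\frac{\hat S_k}{1+J_{k,w_k}}\Big)\Big)-\sum_{b:K_b\le K_0}\mathbb E_\pi(\hat P_b-K_b)_+-\sum_{b:K_b>K_0}(\mathbb E_\pi\hat P_b-K_b)_+\\ \text{s.t.}\quad&\|y-\mathbb E_\pi U(y,\theta)\|\le\rho\sqrt K.\end{aligned}\tag{13}$$
Every expectation here is linear in the block distributions. Thus (13) is a convex program in $O(K)$ variables.

> **An Approximation Scheme for $L\ge L_0$**
>
> **Step 1.** Compute the list $\mathcal Y$ from the covariances.
>
> **Step 2.** Solve (13) for every $y\in\mathcal Y$, and keep the feasible pair $(y,\pi)$ of largest value.
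>
> **Step 3.** Draw $\theta$ from $\pi$ and send it to the base stations.
>
> **Step 4.** Each station forms (8), scales down if it exceeds its budget, and applies (6).

*Proof of Theorem 4.1:* Take $f_k,\delta,\lambda$ from Lemma 4.1 with $\Omega=c_0\Gamma$, and take $\Theta$ from Lemma 4.2. Let $\mathrm{val}$ be the value kept in Step 2, and set
$$\omega=Cs+(C/s)(L^{-1/2}+2\rho).$$

For every $\theta$, the point mass at $\theta$ is feasible in (13) for some listed $y$, with objective $\Phi(\hat X(y,\theta))$. Lemma 4.3 gives
$$\mathrm{val}\ge\max_\theta\Phi(\bar X(\theta))-\omega K.\tag{14}$$

Now consider the random $\theta$ of Step 3. The blocks are independent, so (12) gives
$$\mathbb E_\pi\|U-\mathbb E_\pi U\|^2\le CK_0K/(s^2L).$$
For large $L$, this is at most $\rho^2K$, and then $\mathbb E_\pi\|y-U\|\le2\rho\sqrt K$.

In a cell with $K_b>K_0$, the numbers $\hat p_k\in[0,C/s]$ are independent. Hence $\mathbb E_\pi|\hat P_b-\mathbb E_\pi\hat P_b|\le CK_b/(s\sqrt{K_0})$. A second application of Lemma 4.3 gives
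$$\mathbb E_\pi\Phi(\bar X(\theta))\ge\mathrm{val}-\omega K-\frac{CK}{s\sqrt{K_0}}.\tag{15}$$

Combining (9), (14), (15) and parts 1 and 2 of Lemma 4.2, we obtain
$$\frac1K\,\mathbb E[F^*-F(V^{\rm sc}(\theta))]\le\frac\delta2+2\omega+\frac C{s\sqrt{K_0}}+\frac C{\sqrt L}.$$
Choose $s$, then $\rho$ and $K_0$, and finally $L_0$, so that the right side is at most $\delta$ for $L\ge L_0$. Since $\theta$ is independent of the fading, part 3 of Lemma 4.2 supplies the moment bound in (7). Lemma 4.1 now gives the guarantee, and Lemma 4.4 gives the running time.

It remains to treat $L<L_0$, where time $2^{O(K)}$ is allowed. Every feasible $V$ has $I_k\le\sum_bK_b\|h_{bk}\|^2$, so $\|I_k\|_{(6)}\le c_6\Gamma L_0$ by (G1). Apply Lemma 4.1 with this value of $\Omega$, obtaining new $f_k,\delta,\lambda$.

Enumerate all vectors of target rates $\hat r_k\in[0,r_0]$ that are multiples of $\delta/3$, where $r_0$ is a constant. For each vector, minimize the convex function
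$$\sum_k\Big(\sqrt{e^{\hat r_k}-1}\,\sqrt{1+I_k}-\operatorname{Re}h_{kk}^\dagger v_k\Big)_+$$
over feasible $V$, to accuracy $\delta/3$. Keep the solution with the largest $F$.

One target vector is obtained by truncating the $F$-optimal rates $r_k^*$ at $r_0$ and rounding down. For this vector the minimum is zero. Since $x\mapsto\log(1+x^2)$ is 1-Lipschitz, the computed rates are at least $\hat r_k-\delta/3$. By (2), the truncation loses $\sum_k(r_k^*-r_0)_+\le e^{-r_0}\Lambda$, whose mean is at most $\delta K/3$ for large $r_0$. So (7) holds, and Lemma 4.1 completes the proof. ■

The output may be used to initialize a monotone local method, such as that of [1], and the guarantee is retained. The constants $c$ and $L_0$ produced by our proof are very large. The theorem establishes the order of the complexity, and we do not propose the enumeration as a practical solver.

## V. CONCLUSION

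For regular Rayleigh fading networks and a small fixed accuracy, the complexity of maximizing the sum-rate, proportional fairness and harmonic mean utilities is $2^{\Theta(K/L)}$ up to polynomial factors. The lower bound assumes randomized Gap-ETH and a sufficiently large gain bound. With few antennas, the hardness found in [1] holds for typical realizations. With $L=\Omega(K/\log K)$ antennas, near-global optimality is attainable in polynomial time, and for large arrays it requires only statistical coordination. Our upper bound does not cover gain bounds that grow with the network, or channels with a line-of-sight component.

## APPENDIX A
## PROOF OF LEMMA 3.2

For an aggressor $j$, let $Z$ be the standard Gaussian matrix with rows $\sqrt{L/G}\,h_{jk}^\dagger$, for $k\in N(j)$. It has at most $dL$ rows. Call $j$ *good* if every submatrix $Z'$ of $q$ rows satisfies $\|Z'v\|\ge\sigma\sqrt L\|v\|$ for all $v$.

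**Claim 1:** For some $\sigma>0$ depending only on $d$ and $\zeta$, each aggressor is good with probability at least $1-\zeta/40$.

By (G3), there is $c_2\ge1$ such that $\|Z\|\le c_2\sqrt L$ with probability at least $1-\zeta/80$. Up to a phase, a unit vector has a real first coordinate, so it lies on the unit sphere of $\mathbb R^{2L-1}$. That sphere has a $(\sigma/c_2)$-net of size at most $4L(3c_2/\sigma)^{2L-2}$ [23, Prop. 2.1].

If the norm bound holds and $j$ is not good, then some $Z'$ and some net point $v$ have $\|Z'v\|^2<4\sigma^2L$. For a fixed pair, $\|Z'v\|^2$ is distributed as $\chi_q$. The event thus has probability at most $(4\sigma^2L)^q/q!\le(4e\sigma^2)^q$.

There are at most $2^{dL}$ submatrices. By (3), the union bound is at most
$$c_3^L\sigma^{2(q-L+1)}\le(c_3\sigma^{1/3})^L,$$
where $c_3$ depends only on $d$ and $\zeta$. A small $\sigma$ proves the claim.

*Upper bounds.* Let $y_k=\|h_{kk}\|^2/A$, which has mean one. By Markov's inequality, with probability at least $0.95$, at most $\zeta K$ aggressors are not good and $\sum_ky_k\le40K$. Fix such a realization and any feasible $V$. Define
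$$x_j=\min\{1,\log_G(1/p_j)\}\ \text{ for aggressors},\qquad x_k=\min\{1,\log_G(1+I_k)\}\ \text{ for victims}.$$
Then $\mathrm{SINR}_k\le Ay_kG^{-x_k}$ for every user.

For $t\in(0,1)$, let $\mathcal A_t$ be the set of victims with $x_k>t$. The other victims receive a total interference of at most $KG^t$. A good blocked aggressor contributes at least $\sigma^2Gp_j$ to this total. Hence at most $KG^{-\zeta}/\sigma^2$ good blocked aggressors have $p_j>G^{t-1+\zeta}$. This number is at most $\zeta K$ for large $G$.

All other good blocked aggressors have $x_j\ge1-t-\zeta$. Lemma 3.1 yields
$$|\mathcal A_t|+\#\{\text{aggressors }j:x_j\ge1-t-\zeta\}\ge(\varphi-3\zeta)K.$$
Integrating over $t$ gives $\sum_kx_k\ge(\varphi-4\zeta)K$.

If $A\ge G$, then $r_k\le\log A-x_k\log G+y_k$. If $A=1$, then $\log r_k\le-x_k\log G+y_k$. Averaging proves the upper bounds in (4) and (5). The middle inequalities in (4) are the usual inequalities between means.

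*Lower bounds.* Let $G\ge4$, and take a minimum vertex cover. For each vertex outside the cover, call its victims *protected* and its vertex aggressors *muted*. An aggressor that is not muted has at most $m$ protected victims.

Victims use $\bar v_k$. An aggressor uses
$$v_j=(1-G^{-1/2})v_j^0+G^{-1/2}\bar v_j.$$
If $j$ is muted, set $v_j^0=0$. Otherwise, let $v_j^0$ be the normalized projection of $h_{jj}$ onto the orthogonal complement of its channels to protected victims.

Now let $x_k=1$ for muted aggressors and unprotected victims, and $x_k=0$ for all other users. Then $\sum_kx_k=\varphi K$. Define
$$\Xi_k=\big(\log(AG^{-x_k}/\mathrm{SINR}_k)\big)_+,\qquad z_k=x_k\log G+\Xi_k,$$
so that $\mathrm{SINR}_k\ge Ae^{-z_k}$. We claim that
$$\mathbb E\Xi_k\le c_4,\qquad\mathbb Ee^{z_k}\le c_4G,\tag{16}$$
where $c_4$ depends only on $d$ and $\Delta$. Note that $\mathbb E[1/y_k]=L/(L-1)\le2$. There are three cases.

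- A victim has at most $(d+\Delta)L$ aggressors. Each contributes mean interference $1/L$ if the victim is protected. If it is unprotected, $v_j$ is independent of $h_{jk}$, and the mean contribution is at most $G/L$. Since $I_k$ is independent of $y_k$, we get $\mathbb Ee^{\Xi_k}\le1+2(1+d+\Delta)$.
- A muted aggressor has $\mathrm{SINR}_j=Ay_j/G$, so $\mathbb Ee^{\Xi_j}\le3$.
- Any other aggressor has $\mathrm{SINR}_j\ge A\max\{\chi_i/(4L),\,y_j/G\}$ with $i\ge L-m\ge L/3$. The first term bounds $\mathbb E\Xi_j$, and the second gives $\mathbb Ee^{\Xi_j}\le1+2G$.

This proves (16). For $A=1$, the inequality $1/\log(1+x)\le1+1/x$ gives $\log r_k\ge-z_k-\log2$. Markov's inequality then proves the lower bound in (5), with failure probability at most $1/40$.

For large $A$, put $\ell=\log A$. Every $z\ge0$ satisfies
$$\frac1{\log(1+Ae^{-z})}\le\frac1\ell+\frac z{\ell^2}+e^z\Big(\frac4{\ell^3}+\frac2{\sqrt A}\Big).$$
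Indeed, for $z\le\ell/2$ the left side is at most $1/(\ell-z)\le1/\ell+z/\ell^2+2z^2/\ell^3$. For $z>\ell/2$ it is at most $1+e^z/A\le2e^z/\sqrt A$.

By (16), once $A$ is large in terms of $G$,
$$1/H_3\le1/\ell+(\varphi\log G+\Xi)/\ell^2$$
for a random variable $\Xi\ge0$ with mean at most $c_4+1$. It follows that $H_3\ge\ell-\varphi\log G-\Xi$. With probability at least $39/40$, we have $\Xi\le40(c_4+1)$. The total failure probability is below $0.1$. ■

## APPENDIX B
## PROOF OF LEMMA 4.1

In this appendix, $C$ depends only on $\Gamma$ and $\Omega$. Let $\bar I_k$ be the interference under the matched beamformers. For $j\ne k$, the vector $\bar v_j$ is independent of $h_{jk}$. So (G1) gives $\|\bar I_k\|_{(p)}\le c_p\Gamma$ for every $p$.

Definition 2.1 gives $\|h_{kk}\|^2\ge\chi_i/(\Gamma^2i)$ for some $i\ge2$. Hence $\mathbb E\|h_{kk}\|^{-3}\le C$. By Hölder's inequality,
$$Z_k:=\frac{1+I_k+\bar I_k}{\|h_{kk}\|^2}\quad\text{satisfies}\quad\|Z_k\|_{(6/5)}\le C.$$

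The matched beamformers have reciprocal rates at most $1+Z_k$. Also, $H_3^*\le\Lambda/K$ by (2). Thus there is a constant $c_5>0$, depending on $\Gamma,\Omega,\epsilon$, such that with probability at least $1-\epsilon/2$,
$$c_5\le H_3^*\le1/c_5,\qquad H_1^*\ge c_5/\Gamma.\tag{17}$$

For $H_1$, take $f_k(r)=\alpha_kr$ and $\lambda=0$. For small $\delta$, the result follows from (17) and Markov's inequality applied to $F^*-F(V)\ge0$.

For the other utilities, take a small $\lambda>0$ and set
$$\beta=\lambda^{20},\qquad\delta=\lambda\beta^2,\qquad f_k(r)=\beta^2u(\max\{r,\beta\}).$$
Here $u(r)=\log r$ for $H_2$, and $u(r)=-1/r$ for $H_3$. These functions are nondecreasing and 1-Lipschitz.

By convexity, (6) gives $I_k'\le I_k+\lambda\bar I_k$. The new signal amplitude is $(1-\lambda)\sqrt{S_k}+\lambda\|h_{kk}\|$. Using the concavity of $\log(1+x)$ and the bound $1/\log(1+x)\le1+1/x$, we obtain
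$$r_k'\ge\frac{r_k}{\omega_k},\quad\omega_k=\frac{1+\lambda\bar I_k}{(1-\lambda)^2},\qquad\text{and}\qquad\frac1{r_k'}\le Y_k:=1+\frac{Z_k}{\lambda^2}.$$

Call $k$ *exceptional* if $2+\bar I_k>\lambda^{-1/2}$ or $Y_k>1/\beta$. The 36th moment of $\bar I_k$ and the first moment of $Y_k$ show that this has probability at most $C\lambda^{18}$. Let $Y$ be the sum of $Y_k$ over the exceptional users. Hölder's inequality gives
$$\mathbb EY\le C\lambda^{-2}(\lambda^{18})^{1/6}K=C\lambda K.$$
Every other user has $r_k'\ge(1-\sqrt\lambda)\max\{r_k,\beta\}$.

Put $\mathcal D=(F^*-F(V))/\beta^2$, so that $\mathbb E\mathcal D\le\lambda K$. For the harmonic mean,
$$\sum_k\frac1{r_k'}\le\frac{K/H_3^*+\mathcal D}{1-\sqrt\lambda}+Y.$$
For proportional fairness, each exceptional user satisfies $\log\max\{r_k,\beta\}-\log r_k'\le\log\omega_k+Y_k$. Therefore
$$K\log H_2^*-\sum_k\log r_k'\le\mathcal D-K\log(1-\sqrt\lambda)+\sum_k\log\omega_k+Y.$$
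The right side is nonnegative and has mean at most $C\sqrt\lambda K$. In both cases, Markov's inequality and (17) complete the proof for small $\lambda$. ■

## APPENDIX C
## PROOF OF LEMMA 4.2

*Lipschitz bounds.* Let $W=\operatorname{diag}(w)$ and $Q=(\mu I+\mathbf HW\mathbf H^\dagger)^{-1}$, with $\mu$ and all $w_l$ in $[\eta,1]$. The singular value decomposition of $\mathbf HW^{1/2}$ shows that
$$\|Q\|,\ \|Q\mathbf H\|,\ \|\mathbf H^\dagger Q\mathbf H\|\le1/\eta\qquad\text{for every }\mathbf H.\tag{18}$$
The differential of $Q$ is
$$dQ=-Q\big(d\mu\,I+\mathbf H\,dW\,\mathbf H^\dagger+d\mathbf H\,W\mathbf H^\dagger+\mathbf HW\,d\mathbf H^\dagger\big)Q.$$
Together with (18), this gives two bounds on $Q\mathbf H$ and $\mathbf H^\dagger Q\mathbf H$, with constants depending only on $\eta$. They are Lipschitz in $\mathbf H$ for the Frobenius norm. They are also Lipschitz in $(\mu,w)$, from the $\ell_\infty$ norm to the spectral norm.

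The vectors $v_j$ and $(h_{jk}^\dagger v_j)_k$ are $\nu_j$ times the $j$th columns of these two matrices. In particular, $\|X\|_1\le2K/\eta^2$. Taking square roots entrywise, Cauchy–Schwarz gives
$$\|X-X'\|_1\le(3\sqrt K/\eta)\,\|\sqrt X-\sqrt{X'}\|.\tag{19}$$
It follows that, for a constant $c_\eta$ depending only on $\eta$,
$$\|X(\theta)-X(\theta')\|_1\le c_\eta K\|\theta-\theta'\|_\infty.\tag{20}$$

*Part 1.* Fix the channels. Let $V^*$ maximize $F$, with $t_k^*=h_{kk}^\dagger v_k^*\ge0$. Write $\Pi_k=S_k+I_k$ and $t_k=\operatorname{Re}h_{kk}^\dagger v_k$. Consider
$$\mathcal L(V;\mu,w,\nu)=\sum_b\mu_b(P_b-K_b)+\sum_kw_k(\Pi_k-\Pi_k^*)+2\sum_k\nu_k(t_k^*-t_k),$$
with $\mu_b,w_k\in[\eta,1]$ and $\nu_k\in[0,1]$. Its unique minimizer over all $V$ is (8), with $\mu_j=\mu_{b(j)}$. At this minimizer, $t_k=\sqrt{S_k}$.

Choose the multipliers to maximize $\min_V\mathcal L$, and let $V$ be the corresponding minimizer. The gradient of the dual function is the gradient of the affine function $\mathcal L(V;\cdot)$. So the chosen multipliers also maximize $\mathcal L(V;\cdot)$ over the box. The maximum is at most zero, since $\mathcal L(V^*;\cdot)\le0$. Evaluating it coordinate by coordinate and using (2) gives
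$$\sum_b(P_b-K_b)_++\sum_k(\Pi_k-\Pi_k^*)_++2\sum_k(t_k^*-t_k)_+\le\eta(K+\Lambda).\tag{21}$$

The rate is 1-Lipschitz in the signal amplitude. Raising the interference by $x\ge0$ lowers it by at most $\log(1+x)$. Moreover,
$$I_k-I_k^*\le(\Pi_k-\Pi_k^*)_++2t_k^*(t_k^*-t_k)_+.$$
Since $\log(1+x+y)\le x+\sqrt y$, we get
$$r_k^*-r_k\le(t_k^*-t_k)_++(\Pi_k-\Pi_k^*)_++\sqrt{2t_k^*(t_k^*-t_k)_+}.$$
Sum over $k$, and use (21), Cauchy–Schwarz and $\sum_kt_k^*\le K+\Lambda$. This yields
$$\Phi(X(\theta))\ge F^*-2\sqrt\eta\,(K+\Lambda).$$
By (2), a small $\eta$ makes the expected loss at most $\delta K/4$. By (20), rounding to a fine enough grid costs at most another $\delta K/4$.

*Part 2.* Fix $\theta\in\Theta^K$. Each cell uses at most $|\mathcal W|$ values of $\mu$. Hence $\sqrt X$ is a $C$-Lipschitz function of $(\mathbf H_b)_b$. It is therefore a $C/\sqrt L$-Lipschitz function of the underlying standard Gaussian variables.

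By (G2), each $\sqrt{X_i}$ has variance at most $C/L$. Comparing with an independent copy gives $\mathbb E|X_i-\bar X_i|\le C\sqrt{\bar X_i/L}$. Summing over $i$, we get $\mathbb E\|X-\bar X\|_1\le CK/\sqrt L$.

By (19), the function $\|X-\bar X\|_1$ is $C\sqrt{K/L}$-Lipschitz. By (G2), maximizing over the $|\Theta|^K$ parameter choices adds at most $C\sqrt{K/L}\sqrt{K\log|\Theta|}$ to its expectation. This proves part 2.

*Part 3.* Fix $b$ and $k$, and write $h=h_{bk}$. For $j\in\mathcal K_b\setminus\{k\}$, let $\tilde Q_j$ and $\tilde v_j$ be the inverse and the beamformer in (8) with the term $l=k$ deleted. They are independent of $h$, and
$$\tilde v_j=v_j+w_k\tilde Q_jh\,(h^\dagger v_j),\qquad|h^\dagger v_j|\le|h^\dagger\tilde v_j|.$$
Summing over these $j$, define
$$\iota_b=\sum_j|h^\dagger v_j|^2,\qquad\psi=\frac{\sum_j|h^\dagger\tilde v_j|^2}{\sum_j\|\tilde v_j\|^2},\qquad x=\frac{2\psi\|h\|^2}{\eta^2},$$
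where $0/0=0$. By (G1), $\|\psi\|_{(p)}\le c_pg_{bk}/L$.

The identity for $\tilde v_j$ gives $\sum_j\|\tilde v_j\|^2\le2P_b+2\|h\|^2\iota_b/\eta^2$. Hence $\iota_b\le2\psi P_b+x\iota_b$. Apply this twice, and then use $\iota_b\le\|h\|^2P_b$, to obtain
$$\iota_b/P_b\le2\psi+2\psi x+x^2\|h\|^2.$$
By Hölder's inequality, $\|\iota_b/P_b\|_{(6)}\le(2c_6+C/L)g_{bk}/L$. After scaling, $I_k\le\sum_bK_b\iota_b/P_b$. Since $\sum_bK_bg_{bk}\le\Gamma L$, part 3 holds with $c_0=2c_6+1$. ■

## APPENDIX D
## PROOF OF LEMMA 4.3

Fix a user $j$, and write $h_l,R_l,g_l$ for $h_{jl},R_{jl},g_{jl}$. For one of the matrices $N$ attached to $j$, put
$$Q=\Big(N+\sum_lw_lh_lh_l^\dagger\Big)^{-1},\qquad T=T_{j,N},\qquad d_N=\|M_{j,N}-\Psi_{j,N}\|_\tau.$$
Subscripts on $Q$ indicate deleted terms. All these inverses have norm at most $1/\eta$. Deleting one term changes $Q$ by a matrix of rank at most one and norm at most $1/\eta$. It therefore changes $\tau(AQ)$ by at most $\|A\|/(\eta L)$.

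**Claim 1:** For every fixed Hermitian $A$,
$$\|\tau(AQ)-\tau(AT)\|_{(2)}\le C\|A\|(L^{-1/2}+d_N).$$

The Sherman–Morrison formula gives $|\tau(A(Q-Q_l))|\le C\|A\|\|h_l\|^2/L$. By the Efron–Stein inequality [17],
$$\operatorname{Var}\tau(AQ)\le C\|A\|^2\sum_lg_l^2/L^2\le C\|A\|^2/L.\tag{22}$$
Let $a_l=h_l^\dagger Q_lh_l$ and $\bar x_l=1+w_l\mathbb E\tau(R_lQ)$. By (G1) and (22), $\|1+w_la_l-\bar x_l\|_{(2)}\le CL^{-1/2}$.

For $x\in[1,\infty)^K$, define
$$M(x)=\frac1L\sum_l\frac{w_lR_l}{x_l},\qquad\mathcal G_l(x)=1+w_l\tau\big(R_l(N+M(x))^{-1}\big).$$
Let $\bar T=(N+M(\bar x))^{-1}$. The resolvent identity gives
$$\tau(A(Q-\bar T))=\frac1L\sum_lw_l\left[\frac{\tau(A\bar TR_lQ)}{\bar x_l}-\frac{h_l^\dagger Q_lA\bar Th_l}{1+w_la_l}\right].$$
Replacing $Q$ by $Q_l$ and $1+w_la_l$ by $\bar x_l$ changes the mean of the $l$th bracket by at most $C\|A\|g_lL^{-1/2}$. After these replacements, its mean is zero. Since $\sum_lg_l\le\Gamma L$,
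$$|\mathbb E\tau(AQ)-\tau(A\bar T)|\le C\|A\|L^{-1/2}.\tag{23}$$

Now put $x_l=1+w_l\tau(R_lT)$, so that $M(x)=\Psi_{j,N}$. By (23) and the definition of $d_N$, both $\|\bar x-\mathcal G(\bar x)\|_\infty$ and $\|x-\mathcal G(x)\|_\infty$ are at most $\varepsilon:=C(L^{-1/2}+d_N)$.

The map $\mathcal G$ is increasing, and $\mathcal G_l(tx)-1\le t(\mathcal G_l(x)-1)$ for $t\ge1$. Let $t$ be the largest of the ratios $x_l/\bar x_l$ and $\bar x_l/x_l$. Then $1\le t\le1+\Gamma/\eta$. Suppose that $x_l=t\bar x_l$, the other case being symmetric. We have
$$t\bar x_l\le\mathcal G_l(t\bar x)+\varepsilon\le1+t(\bar x_l+\varepsilon-1)+\varepsilon.$$
Thus $t-1\le(t+1)\varepsilon\le C\varepsilon$. It follows that $\|M(x)-M(\bar x)\|\le C\varepsilon$, and hence $\|T-\bar T\|_\tau\le C\varepsilon$. Together with (22) and (23), this proves Claim 1. The claim also holds when one or two terms are deleted from $Q$.

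Let $\varepsilon_j=L^{-1/2}+\sum_Nd_N$, summing over the matrices attached to $j$. From now on, $Q$ refers to $N=\mu_jI$ and $Q'$ refers to $N=\mu_jI+sR_j$. The resolvent identity gives
$$(Q-Q')/s=QR_jQ-sQR_jQR_jQ'.$$
Applying Claim 1 to both inverses, we obtain
$$|\mathbb E\tau(AQR_jQ)-\tau(AD_j)|\le C\|A\|(s+\varepsilon_j/s).\tag{24}$$
Again, one or two terms may be deleted.

For $k\ne j$, let $a_k'=h_k^\dagger Q_{jk}h_k$. The Sherman–Morrison formula gives
$$S_j=\frac{\nu_j^2a_j^2}{(1+w_ja_j)^2},\qquad p_j=\frac{\nu_j^2\|Q_jh_j\|^2}{(1+w_ja_j)^2},\qquad|h_k^\dagger v_j|^2=\frac{\nu_j^2|h_k^\dagger Q_{jk}h_j|^2}{(1+w_ja_j)^2(1+w_ka_k')^2}.$$
By Claim 1 and (G1), both $\|a_j-e_{jj}\|_{(2)}$ and $\|a_k'-e_{jk}\|_{(2)}$ are at most $C\varepsilon_j$. The first expression is $C$-Lipschitz in $a_j$, so $|\mathbb ES_j-\hat S_j|\le C\varepsilon_j$.

The other two numerators have $\|\cdot\|_{(2)}$ norms at most $C$ and $Cg_k/L$. Replacing $a_j$ and $a_k'$ by $e_{jj}$ and $e_{jk}$ in the denominators therefore changes the two means by at most $C\varepsilon_j$ and $C\varepsilon_jg_k/L$. Furthermore,
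$$\mathbb E\|Q_jh_j\|^2=\mathbb E\tau(Q_jR_jQ_j),\qquad\mathbb E|h_k^\dagger Q_{jk}h_j|^2=\frac1L\,\mathbb E\tau(R_kQ_{jk}R_jQ_{jk}).$$

Apply (24) with $A=I$ and with $A=R_k$. Taking positive parts in (11) can only reduce the errors. Thus $|\mathbb Ep_j-\hat p_j|\le C(s+\varepsilon_j/s)$. Likewise, $\mathbb E|h_k^\dagger v_j|^2$ differs from the $j$th term of $\hat J_{k,w_k}$ by at most $C(s+\varepsilon_j/s)g_k/L$.

Summing over $k$ and $j$ gives
$$\|\bar X-\hat X\|_1\le C\sum_j(s+\varepsilon_j/s)+\sum_k|J_{k,w_k}-\hat J_{k,w_k}|.$$
The lemma follows by Cauchy–Schwarz. ■
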